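# The power of $k$-point cross-over in a bounded population

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large a population the standard genetic algorithm (proportional reproduction, $k$-point cross-over, no mutation) needs in order to obey the convergence bound of its infinite-population limit. For monotonic functions of $n$ bits with values in $[1,2]$, that bound is exponential and independent of $k$. We prove that, up to polynomial factors, a population of size $2^{\Theta(n/k)}$ is necessary and sufficient to realize it. We then construct a monotonic function that Park's merged genetic algorithm optimizes in polynomial time, but whose optimum the standard algorithm almost never finds with any population up to $\exp(c(n/k)^{1/50})$, however long it runs. In particular, with polynomial resources, the one-point and two-point algorithms are not as powerful as the merged algorithm.

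## 1 Introduction

This paper bounds the power of the standard genetic algorithm in terms of the number $k$ of cross-over points. Park [12] introduced the merged genetic algorithm (m-GA) and showed that, given unboundedly many samples, it converges exponentially on monotonic functions. That paper closes by asking for a sampling theory, for a quantitative account of $k$-point cross-over, and for a proof that the standard algorithm is at least as powerful as the m-GA. We show that all three questions are governed by the ratio $n/k$, and that the proposed comparison is false for polynomial populations.

For monotonic $f:\{0,1\}^n\to[1,2]$ and population size $N$, the results are as follows.

1. *Unbounded population.* Suppose that setting bit $i$ always multiplies $f$ by at least $1+s_i$. Then the frequency of the wrong value at time $t$ is at most $1/(1+(1+s_i)^t)$, for every $k$. The m-GA has the same guarantee (Proposition 1).

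2. *Population above $2^{Cn/k}$, times a polynomial.* The actual algorithm obeys the same bound up to a small additive error (Theorem 1). So when $k=\Omega(n/\log n)$ and the $s_i$ are at least inverse polynomial, it runs in polynomial time.

3. *Population below $2^{cn/k}$.* The bound can fail by a constant, with constant probability (Theorem 2). The exponent $n/k$ is therefore sharp.

4. *Population below $\exp(c(n/k)^{1/50})$.* On an explicit function that is easy for the m-GA, the algorithm loses an optimal bit value forever (Theorem 3). This defeats every polynomial population when $k=o(n/\log^{50}n)$.

To our knowledge, no earlier theorem gives the dependence of the population size on $k$ over this class, or a superpolynomial lower bound on the population for a monotonic function that the m-GA solves.

We first review the setting and earlier work, and then define the algorithm and derive its equation of motion. The three theorems take one section each. We end with the questions left open.

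## 2 Background

A population is identified with its empirical distribution $p$ on $\{0,1\}^n$. Reproduction maps $p$ to $T_rp=fp/\bar f$, where $\bar f=\sum_xf(x)p(x)$. Cross-over maps $q$ to the law $T_cq$ of a child of two independent parents drawn from $q$. The *ideal* algorithm iterates $h=T_cT_r$. The actual algorithm replaces $h(p)$ by $N$ samples from it.

The m-GA instead keeps a product distribution, initially uniform. In each generation it draws $N$ samples and replaces every marginal by the fitness-weighted frequency in the sample. It is a form of the univariate marginal distribution algorithm [9]. We run it for a prescribed number of generations.

Rabinovich and Wigderson [15] analyzed the ideal algorithm on $x_1+\dots+x_n$. Without reproduction, polynomial populations track the ideal system [14], although general quadratic systems are PSPACE-hard to simulate [1]. The general estimates in [17] and [3] need a population exponential in $n$ and in the number of generations, respectively.

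Runtime results for uniform cross-over include an upper bound on OneMax for a mutation-free algorithm [13], and a lower bound on OneMax with mutation and $N\le n^{1/4-\epsilon}$ [11]. Lengler [7] treats an elitist algorithm on a particular family of hard monotonic functions. The classical analysis of $k$-point cross-over [16] concerns the disruption of schemata in one generation.

Our lower bounds use *hitchhiking* [8], which was observed in genetic algorithms in [5]. The cumulative effect of repeated takeovers is studied in [2, 6], where the takeovers are part of the model. Here we must prove that a fixed function produces them from a uniform start. The competition between recombination and selection of whole genotypes is described in [10]. Our upper bound starts from the telescoping decomposition used for Feynman–Kac particle systems [4].

## 3 The genetic algorithm with $k$-point cross-over

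We call the positions $1,\dots,n$ *loci*, and assume $n\ge2$ and $1\le k\le n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1** *A function $f$ is monotonic if $x\le y$ coordinatewise implies $f(x)\le f(y)$. Its margin $s_i$ is the largest $s\ge0$ such that changing bit $i$ from 0 to 1 always multiplies $f$ by at least $1+s$. It is strictly monotonic if all margins are positive.*

Strict monotonicity is the notion of [12] for a binary alphabet, after relabeling the values at each locus. Throughout, $1\le f\le2$. Some bound on the range is needed, since otherwise a single string can be the parent of a whole generation.

A cross-over is specified by a random *mask* $A\subseteq[n]$ having the same law as its complement. For $k$-point cross-over, $k$ cuts are placed independently and uniformly on the $n-1$ *sites* between adjacent loci. A fair coin decides whether $1\in A$, and membership switches at every cut. Put $r=k/(n-1)$.

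```
GA(k,N):
begin
  generation 0 := N independent uniform strings.
  for t = 0,1,2,... do
    for N times do
      draw x, x' independently from generation t, proportionally to f.
      draw a mask A.
      add to generation t+1 the string equal to x on A and x' off A.
    endfor
  endfor
end
```

Let $p_t$ be the distribution of generation $t$, with mean fitness $\bar f_t$, and let $q_t=T_rp_t$. Expectation given the run up to generation $t$ is written $\mathbf E_t$. A string *carries* $S\subseteq[n]$ if it is 1 on all of $S$, and $p_S(t)$ is the fraction of generation $t$ that carries $S$. A mask *splits* $S$ if both $S\cap A$ and $S\setminus A$ are nonempty.

Fix a locus $i$ and write a string as $(a,y)$, where $a$ is bit $i$ and $y$ is the rest. Put $p^a_t(y)=p_t(a,y)$ and $f_a(y)=f(a,y)$. Define a random step $y\to y'$ by drawing a mask and a *mate* $z\sim q_t$, keeping $y$ on the side of the mask that contains $i$, and copying $z$ on the other side. Let
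$$Q^a_t\varphi(y)=\frac{f_a(y)}{\bar f_t}\,\mathbf E\varphi(y').$$
Following the parent that supplies locus $i$ gives the equation of motion
$$h(p_t)^a=p_t^aQ_t^a. \tag{1}$$

**Proposition 1** *Let $f$ be monotonic. For every mask law, the ideal algorithm started from the uniform distribution satisfies*
$$p_t(x_i=0)\le\frac1{1+(1+s_i)^t}. \tag{2}$$

**Proof** The step $y\to y'$ does not depend on $a$, so $Q_t^1\ge(1+s_i)Q_t^0$ entrywise. Since $p_0^1=p_0^0$, equation (1) gives $p_t^1\ge(1+s_i)^tp_t^0$. □

The ideal m-GA also satisfies (2), because each step multiplies the odds of a 1 at locus $i$ by $\mathbf Ef_1/\mathbf Ef_0\ge1+s_i$. Both algorithms attain equality on $\prod_i(1+s_i)^{x_i}$.

## 4 Analysis of convergence

In this section we prove (2), up to an error $\epsilon$, for the actual algorithm. The argument applies to any mask law. Let $\chi_j=1$ if $j\in A$ and $\chi_j=-1$ otherwise, and define the *linkage* $\nu=\max_j\sum_{j'}|\mathbf E\chi_j\chi_{j'}|$. For $k$-point cross-over, $\mathbf E\chi_j\chi_{j'}=(1-2|j-j'|/(n-1))^k$, so
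$$\nu\le4\sum_{d\ge0}e^{-2kd/(n-1)}\le6n/k.$$

Fix $T\ge1$ and $0<\epsilon\le1/2$. Put $L=\lceil2^{18}(\nu+\log_2(nT/\epsilon))\rceil$ and assume $N\ge2^{17L}$. The kernels $Q_t^a$ are now built from the random populations. Define the sampling errors $\xi_t^a$ by
$$p_0^a=2^{-n}+\xi_0^a,\qquad p_{t+1}^a=p_t^aQ_t^a+\xi_{t+1}^a.$$

A product of kernels is an average over the masks and mates of a walk $y=y_0,y_1,\dots,y_l$:
$$Q_t^a\cdots Q_{t+l-1}^a\varphi(y)=\mathbf E\Big[\varphi(y_l)\prod_{u<l}\frac{f_a(y_u)}{\bar f_{t+u}}\Big]. \tag{3}$$
The product inside lies in $[2^{-l},2^l]$. Let $R$ be the set of loci other than $i$ that are never overwritten. Given the masks and mates, $y_l$ equals $y$ on $R$ and does not otherwise depend on $y$.

**Lemma 1** *For a walk of length $L$, $\Pr\{|R|>L\}\le2^{-7L}$.*

**Proof** Call a step *slow* if the set $R'$ of loci kept so far has more than $L$ elements and the step keeps more than three quarters of them. This requires $|\sum_{j\in R'}\chi_j|>|R'|/2$. The sum has second moment at most $\nu|R'|$, so a step is slow with conditional probability at most $4\nu/L\le2^{-16}$. Since $n(3/4)^{L/2}<1$, the event $|R|>L$ requires at least $L/2$ slow steps. This has probability at most $2^L2^{-8L}$. □

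The kernels that act on $\xi_t^a$ depend on the later course of the run, and hence on $\xi_t^a$ itself. The next lemma handles this by controlling all possible mates at once.

**Lemma 2** *With probability at least $1-\epsilon$, for all $i$, $a$ and $t\le T$,*
$$|\xi_t^aQ_t^a\cdots Q_{t+l-1}^a\varphi|\le2^{-5L}$$
*whenever (i) $0\le l\le L$ and $\varphi$ is the indicator of a subcube, or (ii) $l=L$ and $0\le\varphi\le1$.*

**Proof** Consider the functions $\psi(y)=2^{-l}\mathbf 1\{y_l\in D\}\prod_{u<l}f_a(y_u)$, over all $i$, $a$, $l\le L$, subcubes $D$, and fixed sequences of masks and mates. They take values in $[0,1]$, and there are at most $2n(L+1)4^{nL}3^n$ of them. Each generation consists of conditionally independent samples, so Hoeffding's inequality gives
$$\Pr\{|\xi_t^a\psi|>2^{-7L-1}\}\le2\exp(-2^{3L-1}).$$
With probability at least $1-\epsilon$, none of these events occurs for $t\le T$. Averaging as in (3) proves case (i).

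In case (ii), if $|R|\le L$, then $\varphi(y_l)$ is a combination of at most $2^L$ point indicators with coefficients in $[0,1]$. These walks contribute at most $2^{2L}2^{-7L-1}$. By Lemma 1 the other walks contribute at most $2^L2^{-7L}$. □

It remains to show that errors are not amplified without limit. By monotonicity, the most productive string is the all-ones string. Lemma 1 shows that only about $L$ of its bits matter, and the population already contains many strings that carry any given $L$ loci.

**Lemma 3** *Let $f$ be monotonic. On the event of Lemma 2, for every $\tau\le T$, locus $i$ and subcube indicator $\varphi$,*
$$p_\tau^0\varphi\le(1+s_i)^{-\tau}p_\tau^1\varphi+2^{-L-2}. \tag{4}$$

**Proof** We use induction on $\tau$. For $t<\tau$ and $j\in S$, inequality (4) at locus $j$ gives $p_S(t)\ge(p_{S\setminus j}(t)-2^{-L-2})/2$. Hence
$$p_S(t)\ge2^{-|S|}-2^{-L-2}\qquad(t<\tau). \tag{5}$$

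Let $V_t^a=Q_t^a\cdots Q_{\tau-1}^a\varphi$ and $W_t=Q_t^1\cdots Q_{\tau-1}^1\mathbf 1$, and put $W^*=\max_{t\le\tau}\|W_t\|_\infty\ge1$. Then $0\le V_t^a\le W_t$, and $W_t$ is monotonic by (3). Lemma 2 gives $|\xi_t^aV_t^a|\le2^{-5L}W^*$, by case (i) if $\tau-t\le L$ and by case (ii) otherwise. Moreover,
$$p_\tau^a\varphi=p_t^aV_t^a+\sum_{t<u\le\tau}\xi_u^aV_u^a. \tag{6}$$
Taking $a=1$ and $\varphi=\mathbf 1$ yields $p_t^1W_t\le1+T2^{-5L}W^*$.

Suppose $t\le\tau-L$. Let $m_t=\mathbf E[W_{t+L}(y_L);|R|\le L]$ for the walk started at time $t$ from the all-ones string. Monotonicity and Lemma 1 give
$$\|W_t\|_\infty\le2^Lm_t+2^{-6L}W^*.$$
Any string that carries $R$ reaches the same endpoint as the all-ones string. So (5), with $S=R\cup\{i\}$, gives $p_t^1W_t\ge2^{-L}2^{-L-2}m_t$. Combining these bounds,
$$\|W_t\|_\infty\le2^{3L+2}(1+T2^{-5L}W^*)+2^{-6L}W^*\le2^{3L+2}+W^*/2.$$
For $t>\tau-L$ we have $\|W_t\|_\infty\le2^L$. Therefore $W^*\le2^{3L+3}$.

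By (6), $p_\tau^a\varphi$ now differs from $2^{-n}\sum_yV_0^a(y)$ by at most $(T+1)2^{-2L+3}\le2^{-L-3}$. Since $V_0^1\ge(1+s_i)^\tau V_0^0$, inequality (4) follows. □

**Theorem 1** *There is a constant $C$ with the following property. Let $f:\{0,1\}^n\to[1,2]$ be monotonic and let $N\ge(nT/\epsilon)^C2^{Cn/k}$. With probability at least $1-\epsilon$, GA$(k,N)$ satisfies*
$$p_t(x_i=0)\le\frac1{1+(1+s_i)^t}+\epsilon\qquad\text{for all }i\text{ and all }t\le T.$$
*The same holds for any mask law, with $\nu$ in place of $n/k$.*

**Proof** Take $\varphi=\mathbf 1$ in Lemma 3. □

In particular, suppose all margins are at least $s>0$, and take $\epsilon=1/(4n)$. A population of size $(n/s)^C2^{Cn/k}$ is then at least half optimal after $O(s^{-1}\log n)$ generations, with probability at least $1-\epsilon$.

## 5 Analysis of a single takeover

We now show that the exponent in Theorem 1 is sharp. The reason is that a block of about $n/k$ loci survives cross-over well enough to spread from a single copy.

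Let $N\ge2$, $b=\lceil\log_2N\rceil$ and $B=\{2,\dots,b+1\}$, and suppose that $\rho=rb$ is small. Let $f=1+\prod_{j\in B}x_j$. An individual is *marked* if it carries $B$ or inherits a locus of $B$ from a marked parent.

Let $X_t$ count the carriers of $B$ in generation $t$, and let $Y_t$ count the marked individuals. Let $u_t(S)$ be the fraction of generation $t$ that is unmarked and carries $S$, and put $G_t=\mathbf E_A[u_t(B\cap A);A\text{ splits }B]$. Let $I_t$ be the conditional expected number of carriers in generation $t+1$ that inherit no locus of $B$ from a marked parent.

**Lemma 4** $\mathbf EI_t\le1$ *and* $\mathbf EG_t\le3r$.

**Proof** Fix an individual. Record the parents that give it loci of $B$, their parents of the same kind, and so on, together with the masks and the initial strings on $B$ of those recorded. These data determine all recorded strings on $B$.

If no recorded proper ancestor is a carrier, each parent choice in the record has conditional probability at most $1/N$. The record is then no more likely than it is for constant fitness, where an individual's bits are independent and fair. So for $S\subseteq B$, the probability of carrying $S$ while inheriting no locus of $B$ from a marked parent is at most $2^{-|S|}$.

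This gives $\mathbf EI_t\le N2^{-b}\le1$ and $\mathbf EG_t\le\mathbf E[2^{-|B\cap A|};A\text{ splits }B]$. If $A$ splits $B$, a maximal interval of $B\cap A$ has a cut at each end that is interior to $B$. Summing $2^{-\text{length}}$ over the possible intervals bounds the last expectation by $2r+br^2\le3r$. □

**Theorem 2** *There is a constant $c>0$ such that, whenever $2\le N\le2^{cn/k}$, some monotonic $f:\{0,1\}^n\to[1,2]$ has the following property. With probability at least $c$, GA$(k,N)$ has $p_t(x_1=0)\ge1/2+c$ for some $t\le2\lceil\log_2N\rceil$.*

**Proof** Use the function above, for which $\rho\le4c$. Let $\rho_0\le\rho$ be the probability that a mask splits $\{1\}\cup B$. Put $g_t=2(1-\rho_0)/\bar f_t$ and $\Pi_t=g_0\cdots g_{t-1}$. A mask splits $B$ with probability at least $\rho_0-r$. Classifying the children with split $B$ by their number of marked parents, we obtain
$$\mathbf E_tX_{t+1}\le(g_t+2r)X_t+I_t+4Y_tG_t+4\rho Y_t^2/N.$$
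The marked individuals have total fitness $X_t+Y_t$, so
$$\mathbf E_tY_{t+1}\le(1+\rho)(X_t+Y_t)/\bar f_t+I_t\le0.6\,g_t(X_t+Y_t)+I_t.$$

Let $D$ be a large constant, and take $c$ small in terms of $D$. Let $\zeta$ be the first $t$ at which
$$\Pi_t\ge N/D^2,\quad\text{or}\quad Y_t>D\Pi_t,\quad\text{or}\quad G_0+\dots+G_t>1/D.$$
For $t<\zeta$ we have $X_t\le N/D$, and so $g_t\ge3/2$. Hence $\zeta\le2b$ and $\sum_{t<\zeta}\Pi_t\le3N/D^2$.

Write $\hat X_t=X_t/\Pi_t$ and $\hat Y_t=Y_t/\Pi_t$. For $t<\zeta$,
$$\mathbf E_t\hat X_{t+1}\le\hat X_t+[\,2rD+4DG_t+4\rho D^2\Pi_t/N\,]+(2/3)^{t+1}I_t.$$
The bracketed terms sum to at most $4\rho D+4+12\rho\le5$. Define
$$\Xi=X_0+5+\sum_{t<\zeta}\Big((2/3)^{t+1}I_t+|\hat X_{t+1}-\mathbf E_t\hat X_{t+1}|+|\hat Y_{t+1}-\mathbf E_t\hat Y_{t+1}|\Big).$$
The two recursions give $\hat X_t\le\Xi$ and $\hat Y_t\le4\Xi$ for $t\le\zeta$. The counts are conditionally binomial, so each deviation has conditional variance at most $(2D+I_t)(2/3)^{t+1}$. Thus $\mathbf E\Xi\le C\sqrt D$ by Lemma 4.

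The second stopping condition therefore occurs with probability at most $C/\sqrt D$. By Lemma 4, the third occurs with probability at most $9D\rho$. Choose $D$ and $c$ so that these add up to less than $1/100$.

With probability at least $1-e^{-1/2}>1/3$, generation 0 contains a carrier. Let $v$ be the first one, and let $Z_t$ count its descendants that received $\{1\}\cup B$ from it unsplit at every step. Stopped at $\zeta$, the ratio $Z_t/\Pi_t$ is a martingale with mean 1 and variance at most $\sum_t(2/3)^{t+1}=2$. By the Paley–Zygmund inequality, it ends at $1/2$ or more with probability at least $1/12$. So $Z_\zeta\ge N/(2D^2)$ with probability at least $1/36-1/100$.

The initial bits at locus 1 are independent of all parent choices and masks, and of the initial bits on $B$. With conditional probability at least $1/4$, the bit of $v$ is 0 and at least half of the individuals that derive locus 1 from other founders also have a 0. In that case $p_\zeta(x_1=0)\ge1/2+1/(4D^2)$. □

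## 6 Analysis of repeated takeovers

One takeover moves the frequency of a bit. We now force enough takeovers to remove an optimal value altogether. Let $\mathrm{LO}(x)$ be the number of leading ones of $x$. Throughout this section, $\lambda$ is a sufficiently large integer and $n\ge\lambda^{50}$.

**Definition 2** *Let $\sigma=\lambda^{-8}$, $M=\lfloor\lambda^8/2\rfloor$, $b=\lambda^{26}$ and $\ell=Mb$. Put*
$$F(x)=(1+n^{-2})^{\mathrm{LO}(x)}\,(1+\sigma)^{\lfloor\min(\mathrm{LO}(x),\ell)/b\rfloor}.$$

Every leading one earns a tiny reward, and each of the first $M$ completed blocks earns a larger bonus. The function is monotonic with values in $[1,2]$, and its unique optimum is $1^n$. As an increasing function of $\mathrm{LO}$, it is a multinomial with positive coefficients.

**Proposition 2** *Each of the following holds with probability $1-O(1/n)$. The m-GA with $n^7$ samples per generation is concentrated on the optimum of $F$ after $O(n^3\log n)$ generations. For $N\ge(n2^{n/k})^C$, so is GA$(k,N)$ after $O(n^3\log N)$ generations.*

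**Proof** First, with probability $1-O(1/n)$, the sampled frequency of 0 stays below $2/3$ at every locus for the stated time. For GA$(k,N)$ this is Theorem 1. For the m-GA, the ideal update never increases the frequency of 0, and Hoeffding's inequality bounds the sampling error in each generation by $O(n^{-7/2}\sqrt{\log n})$. These errors add up to $o(1)$.

Suppose the loci before $i$ are fixed at 1. Every string with $x_i=1$ is then fitter than every string with $x_i=0$, by a factor of at least $1+n^{-2}$. While the sampled frequency of 0 at locus $i$ is at most $2/3$, its expectation is divided by at least $1+n^{-2}/3$ per generation. A positive sampled frequency is at least $1/N$. So locus $i$ is fixed within $O(n^2\log N)$ generations, except with additional probability $n^{-2}$. Apply this for $i=1,\dots,n$. □

For the lower bound, assume $k\le n/\lambda^{50}$ and $N\le e^{\lambda/10}$. Set
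$$\rho=\lambda^{-16},\quad\theta=\lambda^{-12},\quad\Delta=\lambda^{10},\quad U=\lambda^{11},\quad K=\lambda^{13},\quad H=\lambda^{14},\quad T=\lambda^{12}N.$$
Let $B_m=[mb]$, and let $\alpha_m$ be the first generation that contains a carrier of $B_m$. Call $\min(\mathrm{LO},\ell)$ the *level* of a string. We analyze the run in which $\mathrm{LO}$ is replaced by the level in the definition of $F$. It agrees with the true run through generation $\alpha_M$, and its fitness depends only on the *window* $[\ell]$.

A child is *cut* if its mask has a cut inside the window. The expected number of such cuts is at most $r\ell\le\rho$. Note also that $(1+n^{-2})^\ell\le1+\rho$. The *window parents* of a child are both parents if it is cut, and the parent that supplies the window otherwise. The *clone* of $v$ consists of $v$ and, recursively, all uncut children whose window parent is in the clone.

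We track two kinds of frequencies. The first is $p_S$ for $S\subseteq[\ell]$, with weight $w(S)$ equal to one plus the number of sites in the window at which membership in $S$ changes. The second is the frequency of a clone, from its founder's generation onward, with weight 1. For a tracked frequency $z$, write $\pi(t)=\mathbf E_tz(t+1)$.

**Lemma 5** *With probability at least $1-e^{-c\lambda}$ the run is regular, meaning that the following hold through generation $T$.*

*(R1) The highest level seen so far starts at no more than $\lambda$ and grows by at most $\lambda$ per generation.*

*(R2) For each $m\le M$, at most $\lambda^{18}$ generations have $0<p_{B_m}<1$.*

*(R3) For every tracked frequency $z$ of weight $w$, and all $t'\le t$,*
$$\Big|\sum_{t'\le u<t}(z(u+1)-\pi(u))\Big|\le\theta\sum_{t'\le u<t}\pi(u)+\frac{Kw}N.$$

*(R4) Every line of descent of $\Delta$ steps through window parents has at least $\Delta/2$ uncut children.*

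**Proof** *(R1)* Suppose the highest level through generation $t$ is $a$. This event, and the parent choices and masks through generation $t+1$ on this event, do not involve the initial bits beyond locus $a+1$. A given new individual therefore has ones at loci $a+2,\dots,a+\lambda+1$ with probability $2^{-\lambda}$. Generation 0 is similar. Take a union bound over the $N(T+1)$ individuals.

*(R2)* Let $p=p_{B_m}(t)$, $X=Np$ and $\gamma=\sigma/4$. A parent is a carrier with probability $q\ge p+\sigma p(1-p)/2$. A child is a carrier with probability at least $(1-\rho)q+\rho q^2$. Hence
$$\pi_{B_m}(t)\ge\pi_0:=p+\gamma p(1-p). \tag{7}$$
Put $d=4/\gamma$ and $\Psi(X)=(N-X)/(X+d)$. Let $Z$ be $d$ plus a $\mathrm{Bin}(N-1,\pi_0)$ variable, with mean $\mu$ and variance $v$. Since $\Psi$ is decreasing, its expected next value is at most $N(1-\pi_0)\mathbf E(1/Z)$. Also
$$\mathbf E\frac1Z=\frac1\mu+\mathbf E\frac{(Z-\mu)^2}{\mu^2Z}\le\frac1{\mu-v/d}.$$
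Here $1-\pi_0=(1-p)(1-\gamma p)$, $v\le2X(1-p)$ and $\mu\ge d+X+\gamma X(1-p)-2p$. If $X\ge1$, then $X/(X+d)\ge\gamma/5$, so $\Psi$ is multiplied in expectation by at most
$$\frac{1-\gamma p}{1-\gamma p/2+\gamma^2(1-p)/10}\le1-\frac{\gamma^2}{20}.$$
At $X=0$ it cannot increase. Since $1/(N+d)\le\Psi\le N$ for $X<N$, the claim fails with probability at most $MN(N+d)\exp(-\lambda^2/320)$.

*(R3)* The counts are conditionally binomial, so
$$\exp\Big(\pm\theta N\sum(z(u+1)-\pi(u))-\theta^2N\sum\pi(u)\Big)$$
is a supermartingale. For fixed $z$ and $t'$, the failure probability is at most $2e^{-\theta Kw}=2e^{-\lambda w}$. There are $T+1$ starting times, $N(T+1)$ clones, and at most $2\ell^{w-1}$ sets of weight $w$.

*(R4)* In conditional expectation, an individual is a window parent of at most 2 uncut children and $4\rho$ cut children. The expected number of violating lines is thus at most $N(T+1)4^\Delta(2\rho)^{\Delta/2}$. □

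Call a run *fast* if it is regular and $\alpha_M\le T$. In a fast run, (R1) gives $\ell\le\lambda(T+1)$, so $N\ge\lambda^{20}$.

Between $\alpha_m$ and $\alpha_{m+1}$, the record level rises in at least $b/\lambda-1$ generations, and each of them contains a carrier of $B_m$. By (R2), everyone carries $B_m$ from at least $2U$ generations before $\alpha_{m+1}$ onward. Likewise $\alpha_1\ge2U$.

Let $\tau_m$ be the first generation with at least $H$ carriers of $B_m$. It follows that in a fast run, for $1\le m<M$,
$$\text{throughout }[\tau_m-U,\tau_m+U]\text{, everyone carries }B_{m-1}\text{ and no one carries }B_{m+1}. \tag{8}$$

The central step is to show that cross-over cannot assemble many new carriers just as a takeover begins. For a family $y=(y_S)$ define
$$\Gamma_S(y)=\mathbf E_A[y_{S\cap A}\,y_{S\setminus A};\ A\text{ splits }S],$$
and write $p(t)$ for the family $(p_S(t))$.

**Lemma 6** *There is a constant $C_1$ such that the following holds in every fast run. Let $1\le m<M$, $B=B_m$ and $\tau=\tau_m$, and let $\tau'$ be the first generation with $p_B\ge1/2$. Then*

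*(a) $\tau'<\tau+\Delta$, and $p_B(t)>0$ for $\tau\le t\le\tau'$;*

*(b) $\sum_{t=\tau}^{\tau'}\Gamma_B(p(t))/p_B(t)\le C_1$;*

*(c) $p_B(t)\le C_1H/N$ for $\tau\le t\le\tau+1/\sigma$.*

**Proof** Shift time so that $\tau=U$, and consider $0\le t\le2U$ and $S\subseteq B$. Put
$$J(t)=\sigma\sum_{0\le u<t}p_B(u),\qquad e_S(t)=J(t)+Kw(S)/N.$$

*Step 1: growth of the carriers.* Before $\tau'$, inequality (7) gives $(1-\theta)\pi_B-p_B\ge\sigma p_B/10$. Since $w(B)=2$, (R3) gives, for $t'\le t\le\tau'$,
$$p_B(t)\ge p_B(t')+\frac\sigma{10}\sum_{t'\le u<t}p_B(u)-\frac{2K}N.$$
With $t'=\tau$, induction yields $p_B(t)\ge(H/2N)(1+\sigma/10)^{t-\tau}$. As $\sigma\Delta=\lambda^2$, this proves (a). With $t'=0$ we get
$$e_B(t)\le C(p_B(t)+K/N)\qquad(t\le\tau'). \tag{9}$$

*Step 2: comparison with a deterministic recursion.* By (8), a parent carries $S$ with probability between $p_S/(1+\rho)$ and $(1+\rho)(p_S+\sigma p_B)$. Consequently
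$$(1-2\rho)(p_S+\Gamma_S(p))\le\pi_S\le(1+3\rho)(p_S+\Gamma_S(p))+2\sigma p_B.$$
Let $G_S(t)=p_S(0)+\sum_{u<t}\Gamma_S(p(u))$. By (R3),
$$|p_S(t)-G_S(t)|\le2\theta\sum_{u<t}\big(p_S(u)+\Gamma_S(p(u))\big)+3e_S(t).$$
Both $G_S$ and $e_S$ are nondecreasing, and $2\theta t\le4/\lambda$. It follows that $\max_{u\le t}p_S(u)\le2G_S(t)+6e_S(t)$, and then that
$$|p_S(t)-G_S(t)|\le(9/\lambda)G_S(t)+4e_S(t). \tag{10}$$

For a parameter $g>0$, define
$$y^g_S(t)=p_S(0)+g\sum_{u<t}\Gamma_S(y^g(u)).$$
For $g\le4$ we have $y^g_S(t)\le2$ by induction, since $32\rho U\le1$. Write $y^\pm$ for the solutions with $g_\pm=(1\pm9/\lambda)^2$.

We claim that $y_S^--e_S\le G_S\le y_S^++e_S$ for all $S$. If this holds at time $u$, then (10) gives, at that time,
$$(1-9/\lambda)y_S^--6e_S\le p_S\le(1+9/\lambda)y_S^++6e_S. \tag{11}$$
Each of $w(S\cap A)$ and $w(S\setminus A)$ exceeds $w(S)$ by at most the number of cuts in the window. So $\mathbf E_A[e_{S\cap A}+e_{S\setminus A};A\text{ splits }S]\le4\rho e_S$. Multiplication on $[0,3]^2$ is increasing and 3-Lipschitz in each argument, so (11) implies
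$$g_-\Gamma_S(y^-)-72\rho e_S\le\Gamma_S(p)\le g_+\Gamma_S(y^+)+72\rho e_S. \tag{12}$$
Summing over $u<t$ proves the claim at time $t$, because $144\rho U\le1$. Thus (11) and (12) hold throughout.

*Step 3: the recursion grows slowly.* Expand $y_S^g(t)=\sum_jg^jP_{S,j}(t)$. By induction on $j$, each $P_{S,j}$ is a nonnegative combination of $\binom t0,\dots,\binom tj$. Indeed, $\binom ui\binom u{i'}$ is a nonnegative combination of the $\binom ul$ with $l\le i+i'$, and $\sum_{u<t}\binom ul=\binom t{l+1}$.

In passing from $(g_-,U-1)$ to $(g_+,U+\Delta)$, a term with $j\le\lambda$ therefore grows by a factor of at most
$$\Big(\frac{g_+}{g_-}\Big)^\lambda\Big(1+\frac{\Delta+1}{U-\lambda}\Big)^\lambda\le C.$$
By comparison with $g=4$, the terms with $j>\lambda$ total at most $2(g_+/4)^\lambda\le1/N$. Now use (11) and (9) at time $U-1$, where $p_B<H/N$:
$$y_B^+(U+\Delta)\le Cy_B^-(U-1)+1/N\le CH/N. \tag{13}$$

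*Step 4: conclusion.* On $[\tau,\tau']$ we have $p_B\ge H/2N$, and hence $e_B\le Cp_B$ by (9). By (12) and (13), the sum in (b) is at most
$$(2N/H)\,y_B^+(U+\Delta)+C\rho\Delta\le C.$$
For (c), inequalities (11) and (13) give $p_B(t)\le CH/N+6J(t)$. Also $J(\tau)\le CH/N$, by (9) at time $\tau-1$. Since $J(t+1)=J(t)+\sigma p_B(t)$, both $J$ and $p_B$ remain $O(H/N)$ for $1/\sigma$ further generations. □

Next we show that a takeover is dominated by few clones. Fix $m$ and write $\tau=\tau_m$ and $B=B_m$. Let $X(t)=Np_B(t)$. For each carrier $v$ in generation $\tau$, let $Z_v(t)$ be the size of its clone in generation $t$. Put
$$\Phi(t)=\sum_v\frac{Z_v(t)}{X(t)},\qquad\Theta(t)=\sum_v\Big(\frac{Z_v(t)}{X(t)}\Big)^2.$$

Say that stage $m$ *aborts* at time $t\ge\tau$ if any of the following holds:

- $X(t)=0$, or $t=\tau+\Delta$, or someone in generation $t$ carries $B_{m+1}$;
- $\sum_{u=\tau}^t\Gamma_B(p(u))/p_B(u)>C_1$;
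- $t\le\tau+1/\sigma$ and $X(t)>C_1H$.

Let $\zeta$ be the first time at which the stage aborts or $p_B\ge1/2$. Set $\Theta_m=1$ if it aborts at $\zeta$ or if $\tau=\infty$, and set $\Theta_m=\Theta(\zeta)$ otherwise. In a fast run, (8) and Lemma 6 show that $\Theta_m=\Theta(\tau')$.

**Lemma 7** *If $N\ge\lambda^{20}$, then $\sum_{m=1}^{M-1}\Theta_m\ge c\lambda^2$ with probability at least $1-e^{-c\lambda^2}$.*

**Proof** Let $\tau\le t<\zeta$, and let $q\ge p_B$ be the probability that a parent is a carrier. A child falls in the clone of $v$ with probability at least $\frac{1-\rho}{1+\rho}\,qZ_v/X$. It is a carrier with probability at most $q+4\Gamma_B(p)$.

Condition also on $X(t+1)=X'\ge1$. The new carriers then fall independently into the clones, with probabilities
$$a_v\ge\omega_tZ_v(t)/X(t),\qquad\omega_t=\exp\big(-3\rho-4\Gamma_B(p(t))/p_B(t)\big).$$
So $\Phi(t+1)$ has conditional mean at least $\omega_t\Phi(t)$. Since $\Theta\le\Phi$, for every $0\le\delta\le1/X'$ the conditional mean of $\Theta(t+1)$ is
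$$\Big(1-\frac1{X'}\Big)\sum_va_v^2+\frac1{X'}\sum_va_v\ \ge\ \omega_t^2\big((1-\delta)\Theta(t)+\delta\Phi(t)\big).$$

Let $\eta_t=1-(1-1/(C_1H))^{\max(\tau+1/\sigma-t,\,0)}$. Define $\Lambda(t)=(1-\eta_t)\Theta(t)+\eta_t\Phi(t)$, but reset $\Lambda$ to its maximum value 1 on an abort. Take $\delta=1/(C_1H)$ for $t<\tau+1/\sigma$ and $\delta=0$ afterwards. Any value of $X'$ for which this choice is inadmissible causes an abort. Hence $\mathbf E_t\Lambda(t+1)\ge\omega_t^2\Lambda(t)$.

By the abort rules, $\prod_{\tau\le t<\zeta}\omega_t^2\ge\exp(-6\rho\Delta-8C_1)\ge c$. Also $\Lambda(\zeta)=\Theta_m$, because $N/2>C_1H$. Since $\Phi(\tau)=1$, optional stopping gives
$$\mathbf E_\tau\Theta_m\ge c\,\eta_\tau\ge\frac c{\sigma H}=c\lambda^{-6}.$$
The variable $\Theta_m\in[0,1]$ is determined by time $\tau_{m+1}$. Therefore $\mathbf E\exp(-\sum_m\Theta_m)\le(1-c\lambda^{-6})^{M-1}\le e^{-c\lambda^2}$, and Markov's inequality finishes the proof. □

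We now look outside the window. Call a locus $j$ *exposed* if
$$\frac n{20k\Delta}\le j-\ell\le\frac n{10k\Delta}.$$
There are at least $\lambda$ exposed loci. Such a locus stays attached to the window for about the duration of a takeover. Let $t^*=\min(T,\alpha_M)$.

**Lemma 8** *Fix $\lambda$ exposed loci. With probability at least $1-e^{-c\lambda}$, for each of these loci, all of generation $t^*$ inherits that locus from a single member of generation 0.*

**Proof** Condition on the *window history*. It consists of the initial strings on the window and, for every child, its cuts inside the window and its window parents, with the supplier of locus 1 identified. This history determines all fitness values, regularity, $t^*$ and the $\Theta_m$. By Lemmas 5 and 7 we may assume that the run is regular and, if it is fast, that $\sum\Theta_m\ge c\lambda^2$.

The remaining choices are independent for different children. For an uncut child, the $k$ cuts are uniform on the sites outside the window, and the other parent is drawn proportionally to fitness. That parent supplies an exposed locus $j$ with probability
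$$\beta=\frac12\Big(1-\Big(1-\frac{2(j-\ell)}{n-\ell}\Big)^k\Big)\in\Big[\frac1{40\Delta},\frac1{5\Delta}\Big].$$
When this happens, say that the ancestral line of locus $j$ *jumps*.

Traced backwards, two ancestral lines move as independent Markov chains until they meet. By (R4), from any starting individual, a line jumps within $\Delta$ steps with probability at least $1-(1-\beta)^{\Delta/2}\ge c$. A jump lands on any given individual with probability at least $1/(2N)$.

*Case 1: $\alpha_M>T$.* In each period of $\Delta$ generations, one line jumps onto the other with probability at least $c/N$. There are $\lambda^2N$ periods. So two lines fail to meet with probability at most $e^{-c\lambda^2}$.

*Case 2: the run is fast.* Consider stage $m$, and put $z_v=\min_{\tau'\le t\le\tau'+\Delta}Z_v(t)/N$. During this interval, (8) gives $\mathbf E_tZ_v(t+1)\ge(1-2\rho)Z_v(t)$. Apply (R3) from a time at which $Z_v$ is largest on $[\tau',t]$. Since $(\theta+2\rho)\Delta\le1/2$, we get $Z_v(t)\ge Z_v(\tau')/2-K$. As $X(\tau')\ge N/2$,
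$$\sum_vz_v^2\ge\Theta_m/16-K/N.$$

Start a line anywhere in generation $\tau'+\Delta$. With probability at least $cz_v$, its first jump occurs within $\Delta$ steps and lands in the clone of $v$. It then reaches $v$ without another jump with probability at least $(1-\beta)^{2\Delta}\ge1/2$. So two lines meet during $[\tau,\tau'+\Delta]$ with probability at least $c\sum_vz_v^2$.

These intervals are disjoint for different $m$, by (8). Since $MK/N\le\lambda$, two lines again fail to meet with probability at most $e^{-c\lambda^2}$.

In both cases, take a union bound over at most $N^2$ pairs and $\lambda$ loci. □

The separation now follows.

**Theorem 3** *Let $\lambda$ be sufficiently large, $k\le n/\lambda^{50}$ and $N\le e^{\lambda/10}$. The probability that GA$(k,N)$ ever produces the optimum of $F$ is at most $e^{-c\lambda}$. The m-GA optimizes $F$ in polynomial time with probability $1-O(1/n)$.*

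**Proof** In the run we have analyzed, the initial bits at exposed loci are independent of $t^*$ and of all parent choices and masks. On the event of Lemma 8, generation $t^*$ is therefore fixed at $\lambda$ independent fair bits. Except with probability $2^{-\lambda}$, one of them is 0.

The true run agrees with this run through generation $t^*$. No earlier generation contains the optimum, because $t^*\le\alpha_M$. No later generation does, because cross-over cannot restore a lost value. The last assertion is Proposition 2. □

The examples in Theorems 2 and 3 can be made strictly monotonic. Replace the function $f$ by $(1-\eta)f+\eta(1+\frac1n\sum_ix_i)$ for a sufficiently small $\eta>0$. The events we have estimated, including the loss of a value by time $T$, involve finitely many generations and population sizes. Their probabilities are therefore continuous in $\eta$. So the separation holds within the class defined in [12].

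## 7 Conclusion

For monotonic functions, the number of cross-over points does not affect the ideal convergence guarantee. It does determine the population needed to realize that guarantee, which is $2^{\Theta(n/k)}$ up to polynomial factors. With few cross-over points, the standard algorithm can fail outright on a function that the m-GA solves efficiently.

Three questions remain. First, we have not located the threshold for outright failure. Optimal values can be lost when $\log N$ is of order $(n/k)^{1/50}$, and they are safe for polynomially many generations when it is a large enough multiple of $n/k+\log n$. The exponent $1/50$ has not been optimized. Second, the rewards in $F$ become available one locus at a time, and we do not know whether outright failure can be forced when every margin is inverse polynomial. Third, mutation restores lost values, and it would be useful to know how much mutation compensates for a given shortage of cross-over points.
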